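# Sharp bounds for strongly balanced cross-over designs under full interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of total effects in cross-over designs when direct and carry-over effects interact freely and the errors are uncorrelated with equal variances. For $t$ treatments and any number of periods, we bound the information of every design with $t(t-1)$ subjects that is strongly balanced on the periods. The bound is attained asymptotically as $t\to\infty$, simultaneously for the A-, D- and E-criteria. For designs with three runs, each of length at least two, we obtain a finer bound for each $t\ge3$. It is attained if and only if the design comes from a circular Florentine array with $t-1$ rows, so equality forces a projective plane of order $t$. For seven periods and prime $t\ge5$, the reduced designs of Bailey and Druilhet are universally optimal among strongly balanced designs of their size, and the best efficiency in this class tends to $0.9706\ldots$. For primes $t\equiv3\pmod4$, giving up strong balance yields the same limit with half as many subjects.

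## 1. Introduction

In a cross-over trial, the effect of a treatment may depend on the treatment given just before it. The full interaction model of Sen and Mukerjee (1987) has a free parameter $\xi_{uv}$ for treatment $u$ following treatment $v$. If one treatment is to be chosen for repeated use, the parameters of interest are the total effects $\phi_u=\xi_{uu}$.

Bailey and Druilhet (2014) extend the method of Kushner (1997) to this setting and find universally optimal approximate designs. For seven periods and $7\le t\le 30$, their optimal design has $t(t-1)(t-2)$ sequences. They therefore also construct designs with $t(t-1)$ subjects that are strongly balanced on the periods, using orthogonal arrays and affine groups. These have efficiencies between about $0.95$ and $0.99$, depending on the array. Kong, Yuan and Zheng (2021) study exact designs for total effects in models without interactions. We know of no earlier bound, other than that for approximate designs, on what the reduced designs can achieve under full interaction.

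In this paper, we determine the limit of the strongly balanced designs of this size. Theorem 4 gives an explicit bound for any number of periods, and Theorem 6 shows that it is asymptotically sharp. Both also cover $\lambda t(t-1)$ subjects, provided that all subjects change treatment at the same periods. With four or more runs, all of length at least two, the affine-group construction cannot reach the bound (Proposition 8).

For three runs of length at least two, Theorem 9 gives a bound for each $t\ge3$ and characterises equality. Carry-over lasts only one period and a subject receives at most three treatments. Nevertheless, equality requires the treatments to be balanced at *every* distance along certain cycles of length $t$. This is the Florentine property of Etzion, Golomb and Taylor (1989). Related balance conditions have been imposed directly on the sequences of cross-over designs; see Ollis (2019). Here the condition is a consequence of attaining the bound.

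Section 5 treats seven periods in detail. It also shows how to halve the number of subjects. Finally, it shows that for seven periods no designs with $O(t^2)$ subjects and completely symmetric information matrix have efficiency tending to one.

We use several known ideas. The linearisation in Lemma 2 is Kushner's. The comparison of walks with walks on a tree goes back to Kesten (1959) and McKay (1983). We also use the return-time identity of Kac (1947) and the existence theorem of Wilson (1975).

## 2. The designs and the model

There are $n$ subjects, $k$ periods and $t\ge2$ treatments. Subject $s$ receives treatment $d(s,j)$ in period $j$, and $d(s,0)=0$. The model is
$$y_{sj}=\beta_s+\xi_{d(s,j),d(s,j-1)}+\varepsilon_{sj},$$
with uncorrelated errors of equal variance. The information matrix $C_d$ for $\phi$ is given by
$$x'C_dx=\min\Big\{\sum_{s,j}\big(\xi_{d(s,j),d(s,j-1)}-\beta_s\big)^2:\ \xi_{uu}=x_u\text{ for all }u\Big\},\tag{1}$$
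where the minimum is over $\beta$ and the remaining entries of $\xi$. With period effects, a free parameter $\alpha_j$ is also subtracted.

Write $\mathbf 1$ for a vector of ones, $J=\mathbf1\mathbf1'$, $Q=I_t-J/t$, and $e_i$ for a unit coordinate vector. We have $C_d\mathbf1=0$.

Let $h^*(t)$ be the largest value of $\operatorname{tr}(C_d)/n$ over approximate designs. The *efficiency* of $d$ is $\operatorname{tr}(C_d)/\{nh^*(t)\}$. It is an upper bound for the A-, D- and E-efficiencies, and equals them when $C_d$ is completely symmetric. A design with completely symmetric information matrix and maximal trace in a class is universally optimal in that class [Kiefer (1975)].

A design is *strongly balanced on the periods* if it satisfies three conditions:

- all treatments are equally frequent in period 1;
- in each later period, all pairs $(u,u)$ of previous and current treatments are equally frequent;
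- in each later period, all pairs $(u,v)$ with $u\ne v$ are equally frequent.

Let $r=(r_1,\dots,r_m)$ be a composition of $k$, let $\lambda$ be a positive integer, and put $n=\lambda t(t-1)$. Consider an $n\times m$ array $A$ with equireplicate columns, in which any two *consecutive* columns contain each ordered pair of distinct treatments $\lambda$ times. Repeating column $i$ for $r_i$ periods gives a strongly balanced design with $m$ *runs*. Denote the class of these designs by $\mathcal D(r,t,\lambda)$. It contains all designs obtained in this way from orthogonal arrays of type I, but a row of $A$ may also return to an earlier treatment.

**Lemma 1.** *Every strongly balanced design with $t(t-1)$ subjects belongs to $\mathcal D(r,t,1)$ for some $r$.*

*Proof.* In a period after the first, either no subject changes treatment, or every ordered pair of distinct treatments occurs. In the second case these pairs account for all the subjects. ∎

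If $m=1$ or $m=k$, then $C_d=0$, so we assume $2\le m\le k-1$. Put
$$b=m-1,\qquad c=\lambda b-1,\qquad N=k-m,\qquad \nu_i=r_i-1,\qquad \theta=\frac{N}{(N+1)t}.$$
For a real number $p$, we write $w=\nu+pe_1\in\mathbb R^m$.

## 3. Information matrices for total effects

### 3.1. Elimination of the nuisance parameters

Let $Z_i$ be the $n\times t$ incidence matrix of column $i$ of $A$. A *transition* is an ordered pair of distinct treatments. Let $M$ be the $n\times t(t-1)$ matrix counting the occurrences of each transition in consecutive entries of each row. Its row sums are $b$ and its column sums are $\lambda b$. Hence
$$G=\{kI-MM'/(\lambda b)\}^{-1}$$
is positive definite, and $G\mathbf1=\mathbf1/(N+1)$.

**Lemma 2.** *For $d\in\mathcal D(r,t,\lambda)$, period effects do not change $C_d$. For $x\perp\mathbf1$,*
$$x'C_dx=\min_z\Big\{\frac nt\big(N|x|^2+|z|^2\big)-\sum_{i,j}y_i'Z_i'GZ_jy_j\Big\},\qquad y_i=\nu_ix+\delta_{i1}z,\tag{2}$$
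*and the minimum is attained at some $z\perp\mathbf1$. For every real $p$, with $W=\sum_iw_iZ_i$,*
$$\operatorname{tr}(C_d)\le n\{N+p^2-\theta(1-p)^2\}-\operatorname{tr}(W'GW).\tag{3}$$
*If equality holds in (3), then $Z_1'GW$ is completely symmetric.*

*Proof.* Put $z_u=\xi_{u0}$, and let $\eta$ be the vector of transition parameters. Split each of $z,\eta,\beta$ into a constant vector and a vector with sum zero. By balance, the residuals in (1) split into a part that is constant in each period and a part with sum zero in each period. These parts are orthogonal. The first contains any period effects and can be made zero. This proves the claims about period effects and about $z\perp\mathbf1$.

With $f=\sum_iZ_iy_i$, the sum of squares in (1) is
$$\frac nt\big(N|x|^2+|z|^2\big)+\lambda b|\eta|^2-2\beta'(f+M\eta)+k|\beta|^2 .$$
Minimising over $\eta$ and then over $\beta$ gives (2).

Now take $z=px$ and sum (2) over an orthonormal basis of $\mathbf1^\perp$. We have
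$$\mathbf1'W'GW\mathbf1=\frac{n(N+p)^2}{N+1},\qquad N+p^2-\frac{(N+p)^2}{N+1}=\frac{N(1-p)^2}{N+1},$$
and (3) follows.

Equality requires $z=px$ to be stationary, that is, $Z_1'GWx=(n/t)px$ for all $x\perp\mathbf1$. Since $Z_1'GW$ has constant row sums, it is then completely symmetric. ∎

### 3.2. Walks between subjects

Let $\zeta_\lambda$ be the unique root in $(0,1]$ of
$$(\lambda b\zeta-1)\{k-(b-1)\zeta\}=c\zeta,$$
and put
$$\rho=\frac{\zeta_\lambda}{k-(b-1)\zeta_\lambda},\qquad g=\frac1{k-b\zeta_\lambda}.$$
Then
$$\lambda b\zeta_\lambda=1+c\rho,\qquad \lambda bk\rho=(1+c\rho)\{1+(b-1)\rho\},\qquad \frac{\rho}{1-\rho}=g\zeta_\lambda.\tag{4}$$
Since $0<\rho\le\zeta_\lambda/3$, the first identity gives $1\le\lambda b\zeta_\lambda\le3/2$. The second gives
$$(1-\rho)\{1-(b-1)c\rho\}=\lambda b(N+1)\rho,$$
so $(b-1)c\rho<1$.

Put $a=(1,\dots,1,0)'$, $\tilde a=(0,1,\dots,1)'$ and $\Delta=\operatorname{diag}(b-1,b-2,\dots,b-2,b-1)$, all of order $m$. For $0\le\zeta\le1$, define
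$$\Lambda(\zeta)=kI-\frac{aa'+\tilde a\tilde a'}b-\zeta\Delta,\qquad h(\zeta)=N-\nu'\{\Lambda(\zeta)-e_1e_1'\}^{-1}\nu,\tag{5}$$
and put $T=\Lambda(\zeta_\lambda)^{-1}$.

The matrix $\Lambda(\zeta)$ has nonpositive off-diagonal entries and row sums at least $N+1$. Thus $\Lambda(\zeta)$ and $\Lambda(\zeta)-e_1e_1'$ are positive definite with entrywise nonnegative inverses, and $T_{11}\le1/(N+1)$. By the Sherman–Morrison formula,
$$h(\zeta_\lambda)=\min_p\{N+p^2-w'Tw\},\tag{6}$$
and the minimum is attained at $p=(T\nu)_1/(1-T_{11})\ge0$.

A *flag* is a pair $(s,i)$ with $1\le i\le b$. Its transition is $(A_{si},A_{s,i+1})$. A *step* goes from a flag to one of the $c$ other flags with the same transition. A *walk* is a sequence of steps in which each step after the first starts at the subject where the previous one ended, but from a different flag. There is one walk of length zero at each subject.

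A step from $(s,i)$ to $(s',i')$ gives two matches of columns: $i$ with $i'$ (first kind), and $i+1$ with $i'+1$ (second kind). Matched columns hold the same treatment. A walk *carries* $i$ to $j$ if successive matches lead from column $i$ to column $j$. A walk of length zero carries each column to itself.

Let $X_l(i,j)$ be the number of walks of length $l$, from any $s$ to any $s'$, that have $A_{si}=A_{s'j}$ but do not carry $i$ to $j$.

**Lemma 3.** *For all $i$ and $j$,*
$$\operatorname{tr}(Z_i'GZ_j)=nT_{ij}+g\sum_{l\ge0}\rho^lX_l(i,j).\tag{7}$$
*Moreover, $T-gI$ is entrywise nonnegative.*

*Proof.* Let $B_l(s,s')$ be the number of walks of length $l$ from $s$ to $s'$. Then $B_0=I$ and $B_1=MM'-bI$. For $l\ge1$, the row sums of $B_l$ are $bc\{(b-1)c\}^{l-1}$, so $\sum\rho^lB_l$ converges.

A step appended to a walk either extends it, moves the end of its last step to a third flag, or reverses its last step. Therefore
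$$B_1^2=B_2+(c-1)B_1+bcI,\qquad B_lB_1=B_{l+1}+(c-1)B_l+(b-1)cB_{l-1}\quad(l\ge2).$$
Multiply $g\sum\rho^lB_l$ by $G^{-1}=(k-1/\lambda)I-B_1/(\lambda b)$. By (4), the coefficient of $I$ is one and all other coefficients vanish. Hence
$$G=g\sum_{l\ge0}\rho^lB_l.\tag{8}$$

From a given subject, the number of steps matching column $i$ with column $j$ is $V_{ij}$ for the first kind and $U_{ij}$ for the second, where
$$V=\lambda aa'-\operatorname{diag}(a),\qquad U=\lambda\tilde a\tilde a'-\operatorname{diag}(\tilde a).$$
Along a chain of matches, a step leaves by the flag just used exactly when two consecutive matches are of the same kind. So the kinds alternate in a walk. The number of walks of length $l$ from a given subject that carry $i$ to $j$ is thus $(F_l)_{ij}$, where $F_0=I$ and
$$F_l=UVU\cdots+VUV\cdots\qquad(l\text{ factors in each product}).$$
A walk carries $i$ to at most one column, so $F=\sum\rho^lF_l$ converges. It remains to show that $gF=T$.

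Let $P$ be the sum of the terms of $F$ beginning with $U$. Then $P=\rho U(F-P)$, so $P=F-(I+\rho U)^{-1}F$. The same holds for $V$, and therefore
$$F^{-1}=(I+\rho U)^{-1}+(I+\rho V)^{-1}-I.$$
By (4),
$$(I+\rho V)^{-1}=I+g\{\zeta_\lambda\operatorname{diag}(a)-aa'/b\},$$
and similarly for $U$. Thus $F^{-1}=g\Lambda(\zeta_\lambda)$, as required. ∎

## 4. Optimal strongly balanced designs

### 4.1. The bound

**Theorem 4.** *For every $d\in\mathcal D(r,t,\lambda)$ and every $p\ge0$,*
$$\operatorname{tr}(C_d)/n\le N+p^2-w'Tw-\theta(1-p)^2 .$$
*In particular, $\operatorname{tr}(C_d)\le nh(\zeta_\lambda)$.*

*Proof.* The entries of $w$ are nonnegative, so (7) gives $\operatorname{tr}(W'GW)\ge n\,w'Tw$. Apply (3), and then (6). ∎

### 4.2. Designs that approach the bound

For an array $A$, put
$$\delta(A)=\sum_{i,j}\{\operatorname{tr}(Z_i'GZ_j)/n-T_{ij}\}.$$
Every term is nonnegative by (7).

**Lemma 5.** *For fixed $r$ and $\lambda$, the minimum of $\delta(A)$ over $\mathcal D(r,t,\lambda)$ tends to zero as $t\to\infty$.*

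*Proof.* For $1\le i\le b$, let $E_i$ consist of $\lambda$ distinguishable copies of every transition. For each $i<b$ and each treatment $v$, choose a bijection from the members of $E_i$ ending in $v$ to the members of $E_{i+1}$ beginning with $v$. Make these choices uniformly and independently. The resulting chains are the rows of an array of the required kind, and the members of the sets $E_i$ are its flags.

Fix $l$ and a member of $E_1$. Reveal its row. Then reveal, in order of length, the rows reached from it by walks of length at most $l$. Each row is revealed from the flag at which it is reached, by evaluating the bijections or their inverses one at a time. Each evaluation gives one more entry. Stop if this entry is a treatment already seen.

The number of evaluations is bounded independently of $t$. Given the past, each is uniform on all but boundedly many of $\lambda(t-1)$ elements. So we stop with probability $O(1/t)$.

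Suppose that we do not stop. Each new row then has distinct entries, and shares with earlier rows only the two treatments of the transition by which it is reached. In particular it contains no other transition already seen, so no row is reached twice. If a treatment of the initial row occurs at the end of a walk, it belongs to the transition of the last step. By induction, it has been carried along the whole walk.

Thus $\mathbb E X_l(i,j)=O(n/t)$ for each fixed $l$. Also, $X_l(i,j)/n$ is at most the row sum of $B_l$. Dominated convergence in (7) gives $\mathbb E\,\delta(A)\to0$. ∎

**Theorem 6.** *For fixed $r$ and $\lambda$, there are designs $d_t\in\mathcal D(r,t,\lambda)$ such that, in operator norm,*
$$\Big\|\frac{t-1}{n}\,C_{d_t}-h(\zeta_\lambda)Q\Big\|\to0\qquad(t\to\infty).$$

*Proof.* Fix a small $\epsilon>0$. By Lemma 5, there is an odd $q$ such that arrays with $\delta(A)<\epsilon$ exist for $q$, $q+1$ and $q+2$ treatments.

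Wilson (1975) shows that a pairwise balanced design of index one with block sizes in $\mathcal K$ exists for all large $t$ such that $\gcd\{x-1:x\in\mathcal K\}$ divides $t-1$ and $\gcd\{x(x-1):x\in\mathcal K\}$ divides $t(t-1)$. For $\mathcal K=\{q,q+1,q+2\}$ these greatest common divisors are $1$ and $2$. So such a design exists for all large $t$.

On each block $\Gamma$, place the chosen array of that size, with its treatments labelled uniformly at random, independently for different blocks. The union of the rows gives a design in $\mathcal D(r,t,\lambda)$. Different blocks share no transition, so
$$Y:=Z_i'GZ_j=\sum_\Gamma Y_\Gamma,$$
where the $Y_\Gamma$ are independent and $Y_\Gamma$ is supported on $\Gamma\times\Gamma$.

The matrix $\mathbb EY_\Gamma$ is completely symmetric on $\Gamma$, and so is determined by its trace and row sums. This gives
$$\mathbb EY_\Gamma=\lambda(T_{ij}+\delta_\Gamma)(|\Gamma|I_\Gamma-J_\Gamma)+\frac{\lambda}{N+1}(J_\Gamma-I_\Gamma),\qquad0\le\delta_\Gamma<\epsilon .$$
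The matrices $|\Gamma|I_\Gamma-J_\Gamma$ are nonnegative definite with sum $tQ$, and the $J_\Gamma-I_\Gamma$ have sum $J-I$. So, on $\mathbf1^\perp$, the matrix $\mathbb EY$ is within $\lambda(\epsilon t+1)$ of $\lambda tT_{ij}I$.

Put $\Xi=Y-\mathbb EY$ and expand $\mathbb E\operatorname{tr}(\Xi\Xi'\Xi\Xi')$ over quadruples of blocks. A term vanishes unless it involves just one block, or two intersecting blocks twice each. For fixed $q$ there are $O(t^3)$ such terms, each bounded. Hence some labelling has $\|\Xi\|=O(t^{3/4})$ for all $m^2$ pairs $(i,j)$ at once.

For large $t$ and $x,z\perp\mathbf1$, the expression in (2), divided by $\lambda t=n/(t-1)$, is now
$$N|x|^2+|z|^2-\sum_{i,j}T_{ij}y_i'y_j+O(\epsilon)(|x|^2+|z|^2).$$
The implied constant depends only on $k$. Since $T_{11}\le1/2$, (6) shows that the minimum over $z$ is $\{h(\zeta_\lambda)+O(\epsilon)\}|x|^2$. Finally, let $\epsilon$ tend to zero slowly with $t$. ∎

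The designs $d_t$ are therefore asymptotically A-, D- and E-optimal in $\mathcal D(r,t,\lambda)$. By Lemma 1, the best trace per subject among all strongly balanced designs with $t(t-1)$ subjects tends to the maximum of $h(\zeta_1)$ over the compositions of $k$.

**Corollary 7.** *We have $\liminf h^*(t)\ge h(0)$. For fixed $\lambda$ and $r$ with $3\le m\le k-1$, every design in $\mathcal D(r,t,\lambda)$ has efficiency at most*
$$h(\zeta_\lambda)/h(0)+o(1).$$
*The ratio $h(\zeta_\lambda)/h(0)$ is less than one, by an amount of order exactly $1/\lambda$.*

*Proof.* Theorem 6 gives $\liminf h^*(t)\ge h(\zeta_\lambda)\ge0$ for every $\lambda$, and $\zeta_\lambda\to0$ as $\lambda\to\infty$.

For $m\ge3$, the matrix $\Lambda(\zeta)-e_1e_1'$ is irreducible, so $y=\{\Lambda(\zeta)-e_1e_1'\}^{-1}\nu$ has positive entries. Hence $h'(\zeta)=-y'\Delta y<0$ on $[0,1]$. Now use Theorem 4 and $1\le\lambda b\zeta_\lambda\le3/2$. ∎

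For prime powers $t$, Bailey and Druilhet develop a single row under the affine group of $\mathrm{GF}(t)$. With more than three runs, this method falls short of the bound.

**Proposition 8.** *Let $m\ge4$ and $r_i\ge2$ for all $i$. There is $\epsilon>0$, depending only on $r$, with the following property. If $A$ is the orbit of a row of distinct elements of $\mathrm{GF}(t)$ under the affine group, then $\operatorname{tr}(C_d)/n\le h(\zeta_1)-\epsilon$.*

*Proof.* Identify the subjects with the affine maps $\psi$. Let $\psi_i$ map $(0,1)$ to the $i$th transition of the initial row. The step from flag $(\psi,i)$ to a flag with index $j$ ends at the subject $\psi\psi_i\psi_j^{-1}$. So walks from a subject correspond to reduced words
$$\psi_{i_1}\psi_{j_1}^{-1}\cdots\psi_{i_l}\psi_{j_l}^{-1}.$$

As formal words, these form a free group of rank $b-1\ge2$. Fix a nontrivial word in its second derived subgroup, say with $l$ steps. The affine group is metabelian, so this word gives a closed walk at every subject, whatever $t$ and the initial row may be.

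This walk does not carry any column $i\notin\{i_1,i_1+1\}$. Hence $X_l(i,i)\ge n$ for such an $i$. Since $w_i\ge1$, the proof of Theorem 4 gives the result with $\epsilon=g\rho^l$. ∎

### 4.3. Three runs

Now let $m=3$, $\lambda=1$ and $t\ge3$. Then
$$g=(k^2-2k)^{-1/2},\qquad \rho=k-1-\sqrt{k^2-2k},\qquad\rho+\rho^{-1}=2k-2 .$$
For $0\le j\le t$, put
$$\tau_j=g\sum_{l\equiv j\ (\mathrm{mod}\ t)}\rho^{|l|}=g\,\frac{\rho^j+\rho^{t-j}}{1-\rho^t}.$$
Let $T_t$ be the $3\times3$ matrix with entries $\tau_{|i-j|}$. By (9) below, $g\sum_l\rho^{|l|}=1/(N+1)$, so $\tau_0\le1/(N+1)$. Define
$$\bar h_t=\min_p\{N+p^2-w'T_tw-\theta(1-p)^2\}=N-\nu'T_t\nu-\theta-\frac{\{(T_t\nu)_1-\theta\}^2}{1-\tau_0-\theta}.$$
The minimiser is $p_t=\{(T_t\nu)_1-\theta\}/(1-\tau_0-\theta)$, which exceeds $-1/(t-1)$.

A *circular Florentine array with $t-1$ rows* consists of $t-1$ cyclic orderings of the treatments such that, for each $l=1,\dots,t-1$, every ordered pair of distinct treatments occurs at distance $l$ in exactly one ordering. We call $A$ *Florentine* if its rows are the $t(t-1)$ triples of consecutive entries in such orderings.

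**Theorem 9.** *Let $t\ge3$ and $r=(r_1,r_2,r_3)$ with all $r_i\ge2$. Every $d\in\mathcal D(r,t,1)$ satisfies*
$$\operatorname{tr}(C_d)\le n\bar h_t,$$
*with equality if and only if $A$ is Florentine. In that case $C_d=t\bar h_tQ$, so $d$ is universally optimal in $\mathcal D(r,t,1)$.*

*Proof.* Let $\sigma(s)$ be the subject whose first two entries are the last two entries of $s$. Then $\sigma$ is a permutation. Define its matrix by $(Sf)(s)=f(\sigma s)$. We have $Z_i=S^{i-1}Z_1$ and $B_l=S^l+S^{-l}$ for $l\ge1$. With $D_l=Z_1'S^lZ_1$, equation (8) gives
$$G=g\sum_{l\in\mathbb Z}\rho^{|l|}S^l,\qquad Z_i'GZ_j=g\sum_{l\in\mathbb Z}\rho^{|l+i-j|}D_l.\tag{9}$$
Write the first entries of the rows around the cycles of $\sigma$. Then $D_l(u,v)$ counts the occurrences of $v$ at distance $l$ after $u$. In particular, $D_0=(t-1)I$ and $D_{\pm1}=J-I$.

Take $p=p_t$, so that all $w_i$ are positive, and write $w(z)=w_1+w_2z+w_3z^2$.

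*The bound.* In $\operatorname{tr}(W'GW)$, the coefficient of $\operatorname{tr}(D_l)$ for $|l|\ge2$ is $g\rho^{|l|}w(\rho)w(\rho^{-1})$. Also $\operatorname{tr}(D_0)=n$, $\operatorname{tr}(D_{\pm1})=0$ and $\operatorname{tr}(D_{-l})=\operatorname{tr}(D_l)$. Hence $\operatorname{tr}(W'GW)$ is a strictly increasing function of
$$\sum_{l\ge1}\rho^l\operatorname{tr}(D_l)=\sum_{j\ge1}\sum_s\rho^{R_j(s)},$$
where $R_j(s)$ is the distance from $s$ to the $j$th return of its treatment along its cycle.

On a cycle of length $L$, the values of $R_j$ at the occurrences of any one treatment add up to $jL$. So the mean of $R_j$ over all subjects is at most $jt$. By strict convexity,
$$\sum_{l\ge1}\rho^l\operatorname{tr}(D_l)\ge n\sum_{j\ge1}\rho^{jt},$$
with equality if and only if $R_1\equiv t$. The right side is the value obtained by taking $\operatorname{tr}(D_l)=n$ for $t\mid l$ and $\operatorname{tr}(D_l)=0$ otherwise. Therefore $\operatorname{tr}(W'GW)\ge n\,w'T_tw$, and (3) gives the bound.

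*Necessity.* Suppose that equality holds. Then $R_1\equiv t$, so the rows $s$ and $\sigma^ts$ begin with the same transition and are the same subject. Thus $\sigma$ has $t-1$ cycles, each containing every treatment once. By (9),
$$Z_1'GW=\sum_{l=0}^{t-1}\gamma_lD_l,$$
where, for $2\le l\le t-1$,
$$\gamma_l=\frac g{1-\rho^t}\big\{\rho^lw(\rho^{-1})+\rho^{t-l}w(\rho)\big\}.$$
By Lemma 2, the off-diagonal entries of $Z_1'GW$ are all equal. Their common value is their mean, which is $\sum_{l=1}^{t-1}\gamma_l$.

Fix $u\ne v$, and put
$$P(z)=\sum_{l=1}^{t-1}\{D_l(u,v)-1\}z^l .$$
Its coefficients are integers and are at least $-1$. Those of $z$ and $z^{t-1}$ vanish. Also $P(1)=0$, because each cycle contains $u$ and $v$ once.

Since $D_l(v,u)=D_{t-l}(u,v)$, the entries $(u,v)$ and $(v,u)$ give
$$w(\rho^{-1})P(\rho)+w(\rho)\rho^tP(\rho^{-1})=0,\qquad w(\rho)P(\rho)+w(\rho^{-1})\rho^tP(\rho^{-1})=0 .$$
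As $w(\rho^{-1})>w(\rho)>0$, we obtain $P(\rho)=P(\rho^{-1})=0$. Hence
$$P(z)=\{z^2-(2k-2)z+1\}\sum_lq_lz^l$$
with integers $q_l$.

If the largest $q_l$ were positive, the coefficient of $z^{l+1}$ in $P$ would be
$$q_{l-1}-(2k-2)q_l+q_{l+1}\le(4-2k)q_l<-1,$$
which is impossible. So all $q_l\le0$. But $P(1)=0$ gives $\sum q_l=0$, so $P=0$. Thus $D_l=J-I$ for $1\le l\le t-1$, and $A$ is Florentine.

*Sufficiency.* If $A$ is Florentine, then $D_l$ acts on $\mathbf1^\perp$ as the scalar $t-1$ when $t\mid l$, and as $-1$ otherwise. By (9), $Z_i'GZ_j$ acts there as $t\tau_{|i-j|}-1/(N+1)$. For $x,z\perp\mathbf1$, the expression in (2) becomes
$$t\big\{\bar h_t|x|^2+(1-\tau_0-\theta)|z-p_tx|^2\big\}.\tag{10}$$
Hence $C_d=t\bar h_tQ$. ∎

For prime $t$, the orderings $(0,v,2v,\dots)$ with $v\ne0$ form a circular Florentine array. They give the rows $[u,u+v,u+2v]$ used by Bailey and Druilhet.

The following obstructions are known; see Etzion, Golomb and Taylor (1989) and Song (2000). Record the position of each treatment in each ordering as an element of $\mathbb Z_t$. The difference of two such position functions is a bijection, and summing its values shows that $t$ is odd. Together with the zero function, the position functions form a $t\times t$ difference matrix, which yields a projective plane of order $t$. So the inequality in Theorem 9 is strict for even $t$, and whenever there is no plane of order $t$.

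## 5. Examples of optimal and efficient designs

### 5.1. 7 periods

Put $(p_0,p_1,p_2)=(85,113,87)/423$. Assign vectors in $\mathbb R^t$ to the parameters as follows: $e_u$ to $\xi_{uu}$, $p_0e_u$ to $\xi_{u0}$, and $p_1e_u+p_2e_v$ to $\xi_{uv}$ for $v\notin\{0,u\}$.

Let $\mu_s$ be the mean of the seven vectors of subject $s$, and let $H_s$ be their sum of squared distances from $\mu_s$. Applying (1) to each coordinate gives
$$\operatorname{tr}(C_d)\le\sum_sH_s\tag{11}$$
for every design, and likewise for approximate designs. Call a subject *regular* if its sequence has three runs, on distinct treatments, each of length at least two.

**Lemma 10.** *For $k=7$, we have $H_s\le1244/423$ for regular subjects and $H_s\le2.81$ for all others. Moreover, $h^*(t)\to1244/423$.*

*Proof.* For a sequence with $m\ge2$ runs,
$$H_s\le7-m+p_0^2+(m-1)(p_1^2+p_2^2)-\frac17\sum_i(\nu_i+c_i)^2,$$
where $c_1=p_0+p_2$, $c_m=p_1$, and $c_i=p_1+p_2$ otherwise. If runs $i$ and $j$ share a treatment, a further $2(\nu_i+c_i)(\nu_j+c_j)/7$ may be subtracted.

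For regular subjects, the right side is largest at $\nu=(1,1,2)$, where it equals $1244/423$. For the others we obtain the following bounds; the first is computed directly.

| Runs | 1 | 2 | 3, not regular | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Bound on $H_s$ | 0.55 | 2.81 | 2.68 | 2.62 | 2.50 |

Thus $h^*(t)\le1244/423$. For $r=(2,2,3)$,
$$\{\Lambda(0)-e_1e_1'\}^{-1}\nu=(85,89,137)'/423,$$
so $h(0)=1244/423$. Now apply Corollary 7. ∎

**Theorem 11.** *Let $k=7$ and $t\ge5$, and compute $\bar h_t$ for $r=(2,2,3)$. Every strongly balanced design with $t(t-1)$ subjects satisfies $\operatorname{tr}(C_d)\le n\bar h_t$. Equality holds if and only if $r=(2,2,3)$ and $A$ is Florentine. For prime $t$, the design with sequences*
$$[\,u,\ u,\ u+v,\ u+v,\ u+2v,\ u+2v,\ u+2v\,]\pmod t,\qquad v\ne0,$$
*is therefore universally optimal in this class. As $t\to\infty$, the best A-, D- and E-efficiencies in the class all tend to*
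$$\frac{423}{1244}\,h\Big(\frac{7-\sqrt{35}}2\Big)=0.9706\ldots.$$

*Proof.* Here $\rho=6-\sqrt{35}$. For $\nu=(1,1,2)$ and $t\ge5$,
$$\nu'T_t\nu=6\tau_0+6\tau_1+4\tau_2<1.105,\qquad\theta\le0.16<(T_t\nu)_1<0.186,\qquad\tau_0<0.17 .$$
Hence
$$\bar h_t>4-1.105-\theta-0.186^2/0.83>2.853-0.8/t .$$

Since $\tau_0>\tau_1>\tau_2$, replacing $\nu$ by $(2,1,1)$ or $(1,2,1)$ does not decrease $\nu'T_t\nu$, and strictly increases $(T_t\nu)_1$. So the bound of Theorem 9 is strictly smaller for these two compositions.

For the remaining compositions, use Theorem 4 with $p=0$. As $g\ge1/6$, Lemma 3 gives
$$\operatorname{tr}(C_d)/n\le N-|\nu|^2/6-\theta.$$
This is at most $17/6-5/(6t)$ for two runs, $8/3-0.8/t$ for three runs with some $\nu_i=0$, and $5/2$ for four or more runs. Each is less than $\bar h_t$.

Lemma 1 and Theorem 9 now give the assertions for fixed $t$. Since $\bar h_t\to h(\zeta_1)=2.8544\ldots$, the limit follows from Theorem 6 and Lemma 10. ∎

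For $r=(2,2,3)$ and $\lambda=1,2,3$, the best efficiencies in $\mathcal D(r,t,\lambda)$ tend to $0.971$, $0.985$ and $0.990$, to three decimal places.

### 5.2. Prime powers

Let $t\ge4$ be a prime power, and let $r$ be as in Theorem 9. Take the orbit of the row $[1,\omega,\omega^2]$ under the affine group, where $\omega$ is a primitive element of $\mathrm{GF}(t)$. Then $D_l=(t-1)I$ if $t-1$ divides $l$, and $D_l=J-I$ otherwise.

The calculation leading to (10) applies with $T_{t-1}$ in place of $T_t$ and with $\theta$ unchanged. So $C_d$ is completely symmetric, and $\operatorname{tr}(C_d)/n=\bar h_t-O(\rho^t)$.

The following table is for seven periods. The values $h^*(t)$ are those of the symmetric design generated by $[1\,1\,2\,2\,3\,3\,3]$, which Bailey and Druilhet found to be optimal in this range.

| $t$ | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|
| $\bar h_t$ | 2.7746 | 2.7859 | 2.7945 | 2.8011 | 2.8064 |
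| $h^*(t)$ | 2.8219 | 2.8391 | 2.8520 | 2.8620 | 2.8700 |
| Bound on efficiency | 0.983 | 0.981 | 0.980 | 0.979 | 0.978 |
| Best A-efficiency of their $t(t-1)$-subject designs | 0.983 | 0.981 | 0.973 | 0.971 | – |

For $t=9$, their design with completely symmetric information matrix has cycles of length three and efficiency $0.954$. The primitive element raises this to $0.980$.

### 5.3. Efficient designs with $t(t-1)/2$ subjects

Outside the strongly balanced class, one can use only one of the two transitions between each pair of treatments. Quadratic-residue tournaments appear in a different cross-over problem in Bailey et al. (2017).

**Proposition 12.** *Let $t\equiv3\pmod4$ be prime, and let $r$ be as in Theorem 9. Use the $n=t(t-1)/2$ rows $[u,u+v,u+2v]$ in which $v$ is a nonzero square. With or without period effects, $C_d$ is completely symmetric, and*
$$\frac{\operatorname{tr}(C_d)}n=\bar h_t-\frac{\kappa^2}{t(1-\tau_0-\theta)},\qquad\kappa=g\sum_{j=1}^3\nu_j\sum_{l\in\mathbb Z}\rho^{|l+1-j|}\chi(l),$$
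*where $\chi$ is the Legendre symbol modulo $t$. In particular, $|\kappa|<1$.*

*Proof.* Each column is equireplicate. Each transition that occurs does so once in each pair of consecutive columns. So the proofs of (2), of (9) and of the claim about period effects still apply, with $M$ restricted to these transitions.

Let $K(u,u')=\chi(u'-u)$. Then $K'=-K$, $K\mathbf1=0$ and $K'K=tQ$. Now $D_l$ is half its value for a Florentine array, plus $\chi(l)K/2$. Since $x'Kx=z'Kz=0$, the expression in (2) is half of (10), minus $\kappa z'Kx$. Its minimum over $z$ is
$$\Big\{\frac{t\bar h_t}2-\frac{\kappa^2}{2(1-\tau_0-\theta)}\Big\}|x|^2 .$$
Finally, $|\kappa|\le N/(N+1)$. ∎

For example, with $k=7$, $r=(2,2,3)$ and $t=11$, this design has 55 subjects and efficiency $0.977$. The best strongly balanced design with 110 subjects has efficiency $0.978$.

### 5.4. Completely symmetric information matrices

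The next bound does not assume strong balance, and allows arbitrary sequences.

**Proposition 13.** *Let $k=7$, and let $d$ be any design with $n=\lambda t(t-1)$ subjects, where $\lambda>0$ is real. If $C_d$ is completely symmetric in the model without period effects, then*
$$\frac{\operatorname{tr}(C_d)}n\le\frac{1244}{423}-\min\Big\{0.06,\ \frac1{25000\lambda}\Big\}.$$
*Hence the efficiency of such designs can tend to one as $t\to\infty$ only if $n/t^2\to\infty$.*

*Proof.* If at most half of the subjects are regular, use (11) and Lemma 10. So assume that more than half are regular. For a transition $e=(u,v)$, let $n_e$ be its total number of occurrences, and let $n_e^+$ be the number of regular subjects whose first transition is $e$.

The information matrix for $\xi$ is a weighted graph Laplacian, in which the edge joining $\xi_{uu}$ and $\xi_{vv}$ has weight at least $n_e^+/7$. Delete the components that contain no total effect. The nuisance block then has an entrywise nonnegative inverse, so taking the Schur complement cannot reduce this weight. By complete symmetry and (11),
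$$n_e^+/7\le-C_d(u,v)=\frac{\operatorname{tr}(C_d)}{t(t-1)}\le3\lambda .$$

In (11), keep the $\mu_s$ fixed. Replace the vector assigned to each transition $e$ by the mean $\bar\mu_e$ of the $\mu_s$ over its occurrences. This is allowed in (1), and it lowers the sum by $n_e$ times the squared distance moved.

The old vector vanishes outside the coordinates $u$ and $v$. All the $\mu_s$ are nonnegative. Each subject counted by $n_e^+$ has a coordinate of $\mu_s$ at least $1/7$ at its third treatment. So the sum falls by at least $n_e^+/(49n_e)$ for each $e$ that occurs. Since $\sum n_e\le6n$, the Cauchy–Schwarz inequality gives
$$\sum_e\frac{n_e^+}{49n_e}\ge\frac{(\sum n_e^+)^2}{49\sum n_e^+n_e}\ge\frac{(n/2)^2}{49\cdot21\lambda\cdot6n}>\frac n{25000\lambda}.$$
The result follows from Lemma 10. ∎

### 5.5. Comments

The optimality statements in Theorems 6, 9 and 11 are relative to the stated strongly balanced classes, and we do not claim optimality among all designs of the same size. When no circular Florentine array with $t-1$ rows exists, we have not determined the exact optimum for finite $t$. The gap in Proposition 8 and the constant in Proposition 13 are very small as proved; these two results establish obstructions but do not measure them. The results of most practical use are the optimality of the arithmetic-progression designs for prime $t$, the choice of a primitive element for prime powers, and the designs with $t(t-1)/2$ subjects.
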